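\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\rk}{\operatorname{rank}}

\title{Defying Dimensions Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that for all $2\le m\le n$ there is an $n\times n$ zero-one matrix which is nonsingular over the rationals, but is congruent modulo $m$ to a product of inner dimension $\exp(O(\sqrt{\log n\log m}))$. For fixed $m$ this is optimal among cancellation-free products, up to the constant in the exponent. We also show that the ranks of a nonsingular zero-one matrix modulo any fixed finite set of primes can be prescribed, independently and exactly, anywhere between $\exp(O(\sqrt{\log n}))$ and $n$.
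\end{abstract}

\section{Introduction}

A matrix of zeroes and ones can be read over every ring. Dimension arguments in combinatorics and in complexity theory use this freedom all the time: one chooses the characteristic in which the rank is the most convenient. How much does the rank in one characteristic say about the ranks in the others?

Grolmusz \cite{G-defy} showed that modulo 6 the $n\times n$ identity matrix can be compressed to dimension $n^{o(1)}$, and that the matrix-product can be computed with $n^{o(1)}$ multiplications, provided that certain surplus terms are tolerated in the output. For the identity matrix the surplus cannot be removed, since its rank is $n$ over every field. Here we show that a zero-one matrix of the same rational rank can be compressed even further with no surplus at all. From this we deduce that, above a sub-polynomial threshold, the ranks in different characteristics are completely independent.

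In what follows, {\em nonsingular} means nonsingular over $\Q$, $\rk_p$ is the rank modulo the prime $p$, and $\log$ is the natural logarithm. We prove:

\begin{itemize}
\item {\bf Exact compression.} For all $2\le m\le n$ there are a nonsingular $n\times n$ zero-one matrix $A$ and an $n\times t$ zero-one matrix $B$ such that
$$A\equiv BB^T\pmod m,\qquad t\le\exp(O(\sqrt{\log n\log m})),$$
with an absolute implied constant (Theorem \ref{compress}). Consequently, a bilinear map with zero-one coefficients, equivalent to the matrix-product over $\Q$, can be computed exactly modulo $m$ with $t^3$ multiplications (Theorem \ref{product}).

\item {\bf Independence of the ranks.} Let $2\le P\le n$. For each prime $p\le P$ choose any integer $r_p$ with
$$\exp(50P\sqrt{\log n\log P})\le r_p\le n.$$
Then a single nonsingular $n\times n$ zero-one matrix has rank exactly $r_p$ modulo $p$ for all of these primes (Theorem \ref{main}). This is our main result.

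\item {\bf The limits of compression.} For fixed $m$, the least possible $t$ in a cancellation-free compression is $\exp(\Theta(\sqrt{\log n}))$ (Theorem \ref{lower}). For growing $m\le n$, with or without cancellations, $t=n^{o(1)}$ is possible if and only if $m=n^{o(1)}$, and $t\le n^{1-\Omega(1)}$ is possible if and only if $m\le n^{1/2-\Omega(1)}$ (Corollary \ref{threshold}).
\end{itemize}

These results do not give a faster algorithm for the ordinary matrix-product, and they do not improve the bound of \cite{G-defy} for the identity matrix itself.

\subsection{Earlier Results: Representations with Surplus}

The construction of \cite{G-defy} gives an $n\times n$ product modulo 6, of inner dimension
$$\exp(O(\sqrt{\log n\log\log n})),$$
with ones in the diagonal and with entries $0$, $3$ or $4$ elsewhere. This is called a {\em 1-a-strong representation} of the identity matrix, and the entries $3$ and $4$ are the surplus. It rests on the polynomials of Barrington, Beigel and Rudich \cite{BBR}, as do the set-systems of \cite{G-sets}. In these works the modulus is fixed. Our construction does not use those polynomials. It has no $\log\log n$ factor, and it remains sub-polynomial for every modulus $m=n^{o(1)}$.

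\subsubsection{Why do we consider only zero-one matrices?}

For general integer matrices the problem is trivial: $6I$ is nonsingular, and it vanishes modulo 6. There the reduction simply erases the matrix. Reducing a zero-one matrix erases nothing. It describes the same set-system, the same graph, or the same communication problem in every characteristic, so its different ranks measure one and the same object.

\subsection{Earlier Results: Ranks in Different Characteristics}

For a single fixed prime, large gaps are classical. For example, the matrix of the modulo 2 inner products of the non-zero vectors of $\F_2^k$ is nonsingular, and it has rank $k$ modulo 2. The difficulty is to make the rank small modulo several primes at once, or modulo a large number.

The analogous question for the degrees of Boolean functions was studied in \cite{GLS,LiSun,Sun}. For two primes, Li and Sun \cite{LiSun} gave a quadratic separation between the real and the modular degree. Such separations come from composing modular counting functions, and they can be turned into matrices. For $m=6$ this route gives the rank bound $\exp(O(\sqrt{\log n\log\log n}))$, and for $s\ge2$ fixed primes it gives $\exp((\log n)^{1-1/s+o(1)})$. The Oddtown families of Bukh, Chao and Zheng \cite{BCZ} also contain matrices of this kind, with rank $n^{1-1/s+o(1)}$ modulo $s$ primes; see \cite{Zhao} for the connection. In our bound the exponent of $\log n$ is $1/2$ for every $s$.

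For a fixed modulus, the general lower bounds that we know of are only polylogarithmic. For instance, a nonsingular zero-one matrix has rank $\Omega(\log n\log\log n)$ modulo a fixed odd prime \cite[Lemma 3.1]{Zhao}.

Our tools are elementary, and several of them are classical. Lemma \ref{factor} is the semilattice factorization of Wilf \cite{Wilf} and Lindstr\"om \cite{Lind}, applied to affine geometries. Lov\'asz and Saks \cite{LS} used this factorization for intersection problems, and the halving argument in Theorem \ref{lower} is also theirs. Intersection matrices of linear subspaces were studied by Sin \cite{Sin} in the characteristic of the underlying field. We use affine subspaces, whose intersection matrices collapse in the {\em other} characteristics, and this is what lets us handle many primes together.

\section{Preliminaries}

\subsection{Exact representations}

\begin{definition}\label{def}
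Let $A=\{a_{ij}\}$ be an $n\times n$ zero-one matrix, and let $m\ge2$. A pair of $n\times t$ integer matrices $B,C$ is
\begin{itemize}
\item an {\em exact representation} of $A$ modulo $m$, of size $t$, if $A\equiv BC^T\pmod m$;
\item a {\em cancellation-free representation} of $A$ modulo $m$, if it is an exact representation, the entries of $B$ and $C$ are non-negative, and the integer matrix $BC^T$ is zero wherever $A$ is zero.
\end{itemize}
Let $\tau(n,m)$ be the least size of an exact representation modulo $m$ of any nonsingular $n\times n$ zero-one matrix. Let $\tau^+(n,m)$ be the same minimum for cancellation-free representations.
\end{definition}

An exact representation is a bilinear $\Sigma\Pi\Sigma$ circuit with $t$ multiplications, in which every coefficient is correct modulo $m$:
$$\sum_{i,j}a_{ij}x_iy_j\equiv\sum_{\nu=1}^t\Big(\sum_i b_{i\nu}x_i\Big)\Big(\sum_j c_{j\nu}y_j\Big)\pmod m.$$
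In a cancellation-free circuit no surplus monomial appears even before the reduction modulo $m$. Clearly, $\tau(n,m)\le\tau^+(n,m)\le n$. If $m$ is square-free, then by the Chinese Remainder Theorem the least size of an exact representation of $A$ is $\max_{p\mid m}\rk_pA$.

\begin{example}
Let $J$ denote the all-one matrix. The $7\times7$ matrix $J-I$ has determinant 6. So it is nonsingular, and it has an exact representation of size 6 modulo 6.
\end{example}

\subsection{Previous results that we use}

\begin{theorem}[Linnik \cite{Linnik}]\label{linnik}
There is an absolute constant $L$ such that for every $m\ge2$ there is a prime $q\equiv1\pmod m$ with $q\le m^L$.
\end{theorem}

We need this only to make our bound uniform in $m$. We also use three textbook facts. For every real $x\ge1$ there is a prime in $(x,2x]$ (Bertrand). The product of the primes up to $P$ is $\exp(\Theta(P))$ (Chebyshev). The determinant of an $s\times s$ zero-one matrix is at most $s^{s/2}$ in absolute value (Hadamard).

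\section{Our result for matrix compression}

Let $q$ be a prime and let $n\ge1$. Put
$$j=\max\Big(1,\Big\lceil\sqrt{\log n/\log q}\,\Big\rceil\Big),\qquad k=2j-1.$$
The number of points of $\F_q^k$ is
\begin{equation}\label{size}
t(q,n)=q^k\le q\exp(2\sqrt{\log n\log q}).
\end{equation}

A {\em flat} is a non-empty affine subspace of $\F_q^k$. The graphs of the affine maps $\F_q^{j-1}\to\F_q^j$ are $q^{j^2}\ge n$ distinct flats. List all flats in non-decreasing order of dimension, and let $W_1,\ldots,W_n$ be the first $n$ of them. Every flat contained in $W_a$ is then one of $W_1,\ldots,W_a$.

Let $A(q,n)$ be the $n\times n$ zero-one matrix whose entry $(a,b)$ is 1 exactly when $W_a\cap W_b\ne\emptyset$. Let
$$w(d)=\prod_{i=1}^d(1-q^i),\qquad w(0)=1.$$

\begin{lemma}\label{factor}
We have $A(q,n)=ZDZ^T$, where $Z$ is a lower triangular zero-one matrix with ones in the diagonal, and $D$ is the diagonal matrix with entries $w(\dim W_a)$. Consequently,
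\begin{itemize}
\item[(i)] $A(q,n)$ is nonsingular, and $\rk_qA(q,n)=n$;
\item[(ii)] $\rk_pA(q,n)\le t(q,n)^{p-1}$ for every prime $p\ne q$.
\end{itemize}
\end{lemma}

\begin{proof}
First we show that for every flat $W$
\begin{equation}\label{sum}
\sum_{U\subseteq W}w(\dim U)=1,
\end{equation}
where $U$ runs over flats. Let $d=\dim W$, and for $0\le e\le d+1$ let
$$\pi_e=\prod_{i=d-e+1}^d(1-q^i).$$
Thus $\pi_0=1$, $\pi_{d+1}=0$, and $\pi_{e+1}=(1-q^{d-e})\pi_e$. For $0\le e\le d$, the space $\F_q^d$ has $\pi_e/w(e)$ linear subspaces of dimension $e$, and each of them has $q^{d-e}$ translates. So the left side of (\ref{sum}) is
$$\sum_{e=0}^dq^{d-e}\pi_e=\sum_{e=0}^d(\pi_e-\pi_{e+1})=1.$$

Let entry $(a,c)$ of $Z$ be 1 if $W_c\subseteq W_a$, and 0 otherwise. By the ordering of the flats, $Z$ has the required form. Entry $(a,b)$ of $ZDZ^T$ is the sum of $w(\dim U)$ over all flats $U\subseteq W_a\cap W_b$, since all of these flats are on our list. If the intersection is empty, the sum is 0. Otherwise the intersection is a flat, and the sum is 1 by (\ref{sum}).

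As $\det Z=1$, the matrices $A(q,n)$ and $D$ have the same rank over every field. Since $w(d)\equiv1\pmod q$ for all $d$, we get (i). If $p\ne q$, then $p$ divides $1-q^{p-1}$, so it divides $w(d)$ for all $d\ge p-1$. Hence $\rk_pD$ is at most the number of flats of dimension at most $p-2$. Each such flat is the affine hull of $p-1$ not necessarily distinct points, and (ii) follows.
\end{proof}

Now let $B$ be the $n\times t(q,n)$ incidence matrix of the flats $W_1,\ldots,W_n$ and the points. Entry $(a,b)$ of $BB^T$ is $|W_a\cap W_b|$, which is either 0 or a power of $q$. Therefore, if $q\equiv1\pmod m$, then the pair $B,B$ is a cancellation-free representation of $A(q,n)$ modulo $m$.

For $m=6$ we take $q=7$. In general we take $q$ from Theorem \ref{linnik}. If $m\le n$, then $\log q\le L\log m\le L\sqrt{\log n\log m}$, so (\ref{size}) gives
$$\log t(q,n)\le(L+2\sqrt L)\sqrt{\log n\log m}.$$
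Together with Lemma \ref{factor}(i), this proves:

\begin{theorem}\label{compress}
There is an absolute constant $c$ with the following property. For all $2\le m\le n$ there exist a symmetric, nonsingular $n\times n$ zero-one matrix $A$ and an $n\times t$ zero-one matrix $B$, such that $B,B$ is a cancellation-free representation of $A$ modulo $m$, and
$$t\le\exp(c\sqrt{\log n\log m}).$$
For $m=6$ one can take $t\le7\exp(2\sqrt{\log7\,\log n})$.
\end{theorem}

\begin{example}
The space $\F_7^3$ has 343 points, 2793 lines and 399 planes. With the whole space, these are 3536 flats. By the argument above, their intersection matrix has rank 3536 over $\Q$, and rank 343 both modulo 2 and modulo 3.
\end{example}

Applying $B$ on both sides, as in \cite{G-defy}, we get:

\begin{corollary}\label{store}
Let $A$ and $B$ be as in Theorem \ref{compress}. For every $n\times n$ integer matrix $X$,
$$AXA\equiv B(B^TXB)B^T\pmod m.$$
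\end{corollary}

Each entry of $AXA$ is the sum of the entries of a submatrix of $X$. Over the integers, these $n^2$ sums determine $X$. Modulo $m$, all of them can be recovered, without error, from the $t\times t$ matrix $B^TXB$.

\section{Our result for matrix multiplication}

As usual, multiplications by constants are not counted.

\begin{theorem}\label{product}
Let $2\le m\le n$, let $A$ and $t$ be as in Theorem \ref{compress}, and for $n\times n$ matrices of variables $X,Y$ let $\Phi(X,Y)=AXAYA$. Then
\begin{itemize}
\item[(i)] every coefficient of the bilinear map $\Phi$ is 0 or 1;
\item[(ii)] over $\Q$, computing $\Phi$ needs exactly as many multiplications as computing $XY$;
\item[(iii)] modulo $m$, $\Phi$ can be computed exactly with $t^3$ multiplications.
\end{itemize}
\end{theorem}

\begin{proof}
In entry $(i,j)$ of $\Phi$, the coefficient of $x_{\alpha\beta}y_{\gamma\delta}$ is $a_{i\alpha}a_{\beta\gamma}a_{\delta j}$, which gives (i). For (ii), note that $\Phi(X,Y)=(AXA)(YA)$, and that the linear substitutions $X\mapsto AXA$ and $Y\mapsto YA$ are invertible over $\Q$. Finally,
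$$\Phi(X,Y)\equiv B\,(B^TXB)(B^TYB)\,B^T\pmod m,$$
and here the only non-constant multiplications are those in the product of two $t\times t$ matrices.
\end{proof}

\section{Our result for prescribed ranks}

\subsection{Preliminaries}

The {\em corank} of a square matrix is its order minus its rank. The next lemma corrects small errors in the coranks, for several primes at once, without leaving the class of zero-one matrices.

\begin{lemma}\label{border}
Let $\mathcal P$ be a finite, non-empty set of primes with product $m$, let $F$ be a positive integer, and let $M$ be an $n'\times n'$ zero-one matrix. For each $p\in\mathcal P$, let $d_p$ be an integer with $0\le d_p\le n'$ and
$$|\rk_pM-(n'-d_p)|\le F.$$
Then for every $n\ge n'+m^2F$ there is an $n\times n$ zero-one matrix whose corank modulo $p$ is exactly $d_p$ for all $p\in\mathcal P$.
\end{lemma}

\begin{proof}
Over $\F_p$, write $M=S\Delta S'$, where $S$ and $S'$ are invertible and $\Delta$ is a diagonal zero-one matrix. By changing at most $F$ diagonal entries of $\Delta$, we can make the number of its ones equal to $n'-d_p$. Hence there are an $n'\times F$ matrix $U_p$ and an $F\times n'$ matrix $V_p$ over $\F_p$ such that $M-U_pV_p$ has corank $d_p$.

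By the Chinese Remainder Theorem, choose integer matrices $U,V$ with entries in $\{0,\ldots,m-1\}$ such that $U\equiv U_p$ and $V\equiv V_p\pmod p$ for all $p\in\mathcal P$. Each column of $U$, and each row of $V$, is a sum of $m$ zero-one vectors. So $UV$ is a sum of $m^2F$ products of a zero-one column and a zero-one row. Padding with zeroes, we obtain $UV=U'V'$, where $U'$ and $V'$ are zero-one matrices and the inner dimension is $n-n'$.

Consider the $n\times n$ zero-one matrix
$$N=\begin{pmatrix}M&U'\\V'&I\end{pmatrix}
=\begin{pmatrix}I&U'\\0&I\end{pmatrix}
\begin{pmatrix}M-UV&0\\0&I\end{pmatrix}
\begin{pmatrix}I&0\\V'&I\end{pmatrix}.$$
Modulo $p$, its corank is that of $M-U_pV_p$, namely $d_p$.
\end{proof}

\subsection{The main theorem}

By Lemma \ref{factor}, the matrix $A(p,h)$ has full rank modulo $p$, and small rank modulo every other small prime. We place copies of such matrices, for all the primes, in disjoint positions of one square. Each prime then sees essentially only its own copies.

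\begin{theorem}\label{main}
Let $2\le P\le n$ be integers. For each prime $p\le P$, let $r_p$ be an integer with
$$\exp(50P\sqrt{\log n\log P})\le r_p\le n.$$
Then there is a nonsingular $n\times n$ zero-one matrix $N$ such that $\rk_pN=r_p$ for all primes $p\le P$.
\end{theorem}

\begin{proof}
Let $p_1,\ldots,p_{s-1}$ be the primes up to $P$, and let $p_0$ be a prime in $(P,2P]$. Let $\mathcal P=\{p_0,\ldots,p_{s-1}\}$, and let $m$ be the product of these primes. Put $r_{p_0}=n$, and $d_p=n-r_p$ for $p\in\mathcal P$. It is enough to find an $n\times n$ zero-one matrix with corank $d_p$ modulo each $p\in\mathcal P$. Its determinant is then not divisible by $p_0$, so it is nonsingular.

Let $R=2P$ and
$$T=\Big\lfloor\big(R\exp(2\sqrt{\log n\log R})\big)^R\Big\rfloor,\qquad F=s^2T.$$
Then $s\le R\le T$ and $m\le R^R\le T$. By Lemma \ref{factor}(ii) and (\ref{size}),
\begin{equation}\label{other}
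\rk_pA(q,h)\le T\qquad\mbox{for all distinct $p,q\in\mathcal P$ and all $1\le h\le n$.}
\end{equation}
Write $\lambda=\sqrt{\log n\log P}$. Since $\log R\le2\log P\le2\lambda$ and $\log2\le\lambda$, we have
$$\log(2T^5)\le\lambda+10P(2+2\sqrt2)\lambda\le50P\lambda.$$
Consequently,
\begin{equation}\label{room}
m^2F+s\le2T^5\le r_p\le n\qquad\mbox{for all $p\in\mathcal P$.}
\end{equation}

Let $h=\lfloor(n-m^2F)/s\rfloor$ and $n'=sh$. By (\ref{room}), $h\ge1$. Moreover,
$$m^2F\le n-n'<m^2F+s\le r_p,$$
so $0\le d_p\le n'$ for all $p\in\mathcal P$. Put $h_p=\lfloor(n'-d_p)/s\rfloor$; then $0\le h_p\le h$. Let $H_p$ be the $h\times h$ matrix with $A(p,h_p)$ in its upper left corner and with zeroes elsewhere. If $h_p=0$, let $H_p=0$.

Let $\Gamma$ be the permutation matrix of an $s$-cycle, and define the $n'\times n'$ matrix
$$M=\sum_{i=0}^{s-1}\Gamma^i\otimes H_{p_i},$$
where $\otimes$ is the Kronecker product. The matrices $\Gamma^0,\ldots,\Gamma^{s-1}$ have disjoint supports, so $M$ is a zero-one matrix.

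Fix $p\in\mathcal P$. Modulo $p$, the summand containing $H_p$ has rank $sh_p$, by Lemma \ref{factor}(i). Each of the other $s-1$ summands has rank at most $sT$, by (\ref{other}). Since $sh_p$ differs from $n'-d_p$ by less than $s$, we get
$$|\rk_pM-(n'-d_p)|\le s+(s-1)sT\le F.$$
As $n\ge n'+m^2F$, Lemma \ref{border} gives the required matrix.
\end{proof}

For fixed $P$, the threshold in Theorem \ref{main} is $\exp(O(\sqrt{\log n}))$. It is still $n^{o(1)}$ for $P\le(\log n)^{1/2-\varepsilon}$, with any fixed $\varepsilon>0$. Some threshold is necessary: a subspace of $\F_p^n$ of dimension $r$ contains at most $2^r$ zero-one vectors, so every rank of a nonsingular zero-one matrix is at least $\log_2n$.

\section{Our results for the limits of compression}

\subsection{Fixed moduli}

\begin{theorem}\label{lower}
For all $n,m\ge2$,
$$\tau^+(n,m)\ge2^{\sqrt{\log_2(n-1)}}-1.$$
Consequently, $\tau^+(n,m)=\exp(\Theta(\sqrt{\log n}))$ for every fixed $m\ge2$.
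\end{theorem}

\begin{proof}
We follow the halving argument of Lov\'asz and Saks \cite{LS}. Let $B,C$ be a cancellation-free representation of size $t$ of a nonsingular matrix $A$. Let $p$ be a prime divisor of $m$, and let $M=J-A$. Then $\rk_pM\le t+1$. Since the representation is cancellation-free, the set of the zero positions of $M$ is the union of the $t$ rectangles $R_\nu\times S_\nu$, where
$$R_\nu=\{i:b_{i\nu}>0\},\qquad S_\nu=\{j:c_{j\nu}>0\}.$$

Let $g(\rho)$ be the largest rational rank of a submatrix $M'$ of $M$ with $\rk_pM'\le\rho$. A zero-one matrix that vanishes modulo $p$ is zero, so $g(0)=0$. We claim that
\begin{equation}\label{rec}
g(\rho)\le1+t\,g(\lfloor\rho/2\rfloor)\qquad\mbox{for $\rho\ge1$.}
\end{equation}
Take such an $M'$, and restrict the rectangles to it. For each $\nu$, moving the rows in $R_\nu$ and the columns in $S_\nu$ to the front brings $M'$ to the form
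$$\begin{pmatrix}0&M_1\\M_2&M_3\end{pmatrix}.$$
Hence $\rk_pM_1+\rk_pM_2\le\rho$. So either the rows in $R_\nu$ or the columns in $S_\nu$ form a strip of $M'$ whose rank modulo $p$ is at most $\lfloor\rho/2\rfloor$.

Choose such a strip for each $\nu$, and delete the $t$ strips one after the other. Each deletion lowers the rational rank by at most $g(\lfloor\rho/2\rfloor)$. The remaining matrix has no zero entry, so its rank is at most 1. This proves (\ref{rec}).

By induction, $g(\rho)\le(t+1)^{\lfloor\log_2\rho\rfloor}$ for $\rho\ge1$. The rational rank of $M$ is at least $n-1$, so
$$n-1\le(t+1)^{\log_2(t+1)}.$$
This is the stated lower bound. The matching upper bound is Theorem \ref{compress}.
\end{proof}

\subsection{Growing moduli}

In the next lower bound, cancellations are allowed.

\begin{theorem}\label{large}
\begin{itemize}
\item[(i)] For all $n,m\ge2$, we have $\displaystyle\tau(n,m)\ge\frac{\min(n,m^2/3)}{2\log_2m}$.
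\item[(ii)] If $2\le m\le\sqrt n$, then $\tau^+(n,m)\le2(m+1)\sqrt n$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We use the standard comparison of the size and the divisibility of a determinant. Let $A$ be nonsingular, with an exact representation of size $t$. Let $s=\min(n,\lfloor m^2/2\rfloor)$, so that $s\ge\min(n,m^2/3)$. If $t\ge s$, we are done, so assume that $t<s$.

The matrix $A$ has a nonsingular $s\times s$ submatrix $A'$. Write $A'=K+mE$, where $K$ and $E$ are integer matrices and $K$ has rational rank at most $t$. Expand $\det(K+mE)$ by multilinearity in the rows. The terms with more than $t$ rows from $K$ vanish, so $m^{s-t}$ divides $\det A'\ne0$. By Hadamard's inequality, $m^{s-t}\le s^{s/2}$. Since $s\le m^2/2$, this gives
$$t\ge s\Big(1-\frac{\log_2s}{2\log_2m}\Big)\ge\frac{s}{2\log_2m}.$$

(ii) We use the classical nets in an affine plane. Choose a prime $q$ with $\sqrt n<q\le2\sqrt n$; then $m<q$. Take $m+1$ parallel classes of lines in $\F_q^2$, and let $B_0$ be the $q^2\times(m+1)q$ incidence matrix of the points and these lines. Each point is on $m+1$ of the lines, and two distinct points are on at most one. So $A_0=B_0B_0^T-mI$ is a zero-one matrix, and $B_0,B_0$ is a cancellation-free representation of it modulo $m$.

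The matrix $B_0B_0^T$ is $q$ times the sum of $m+1$ projections, each of which averages along the lines of one class. These projections commute, because they are convolutions on $\F_q^2$. So every eigenvalue of $B_0B_0^T$ is an integer multiple of $q$, and $m$ is not an eigenvalue. Thus $A_0$ is nonsingular. Any nonsingular $n\times n$ submatrix of $A_0$ inherits a cancellation-free representation of size $(m+1)q$.
\end{proof}

\begin{corollary}\label{threshold}
Let $m=m(n)$ satisfy $2\le m\le n$, and let $n\to\infty$. Then
\begin{itemize}
\item[(i)] $\tau(n,m)=n^{o(1)}$ if and only if $m=n^{o(1)}$;
\item[(ii)] $\tau(n,m)\le n^{1-\Omega(1)}$ if and only if $m\le n^{1/2-\Omega(1)}$.
\end{itemize}
The same statements hold for $\tau^+$.
\end{corollary}

\begin{proof}
The ``if'' parts follow from Theorem \ref{compress} and Theorem \ref{large}(ii). The ``only if'' parts follow from Theorem \ref{large}(i), since $\log_2m\le\log_2n$.
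\end{proof}

In particular, let $m$ be the product of the primes up to $P$. By Chebyshev's estimate, a nonsingular zero-one matrix can have rank $n^{o(1)}$ modulo all the primes up to $P$ when $P=o(\log n)$. This is impossible when $P\ge\varepsilon\log n$ for a fixed $\varepsilon>0$.

We have not determined $\tau(n,6)$. By Theorem \ref{lower}, any representation of size $\exp(o(\sqrt{\log n}))$ must use cancellations, and we do not know whether one exists.

\end{document}
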